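# The Reward Cost of Statewise Safety for Stationary Policies in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much reward a stationary policy must lose if it has to be safe and near-optimal at every state, the form of guarantee claimed for Constraints Penalized Q-Learning (CPQ). We consider finite constrained MDPs with reward values in $[0,1]$, nonnegative costs, and a zero-cost action in each state. The policy must keep its expected discounted costs within limits $l_1,\dots,l_m$ from every state. At each state it is compared with the best stationary policy that obeys limits $b_1,\dots,b_m$ everywhere.

As the discount factor $\gamma$ tends to one, the minimax loss at the worst state tends to exactly $\min\{1,\sum_j b_j/l_j\}$. With equal limits, almost the entire reward can therefore be lost, even when the model is known. For one constraint, with $\kappa=l/b$, $H=1/(1-\gamma)$ and $1\le\kappa\le H/200$, the minimax loss is $\Theta(1/\kappa)\exp(-\Theta(\kappa^2/H))$. The upper bound is attained by the fixed points of a rule that replaces CPQ's indicator with an exponential penalty.

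## 1 Introduction

Value-based reinforcement learning (RL) relies on the existence of one stationary policy that is optimal from all states at once. Safe RL would benefit from the same property, since a deployed controller may be started in any state. CPQ (Xu, Zhan, and Zhu 2022) aims at it by maximizing a reward critic over the actions whose cost critic is below the limit. Theorem 2 of that paper asserts that, at every state in the data, the limiting cost value is within the limit and the reward gap to the optimal safe policy vanishes with the Bellman error. How close can any method come to this guarantee?

Small examples show that exact optimality from all states can be impossible under constraints, and a four-state example refutes the stated bound for CPQ (Section 3.2). Such examples leave the size of the obstruction open. A randomized policy can compromise between starting states, especially if it has a larger budget than its competitors.

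We determine the size of the obstruction for finite models with a zero-cost action in each state. Let $\mathcal L$ be the minimax loss at the worst state, in units of the reward range, when a stationary policy with limits $l$ competes with stationary policies with limits $b$. For any number of constraints, Theorem 1 gives

$$
\lim_{\gamma\to1}\mathcal L=\min\Big\{1,\ \sum_j b_j/l_j\Big\}.
$$

A fixed linear penalty achieves this value. In the long-horizon limit, no cost critic, adaptive multiplier or randomization improves its worst case.

At a finite horizon, improvement is possible. For one constraint and $1\le\kappa\le H/200$, Theorems 2 and 3 give

$$
\frac{1}{1024\,\kappa}\,e^{-4300\,\kappa^2/H}\ \le\ \mathcal L\ \le\ \frac{2}{\kappa}\,e^{-\kappa^2/(4H)} .
$$

The loss thus stays of order $1/\kappa$ until $\kappa$ reaches order $\sqrt H$, and then decays at a Gaussian rate. We have not optimized the constants.

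The lower bounds use two actions, deterministic competitors, and dynamics that are acyclic apart from absorbing states. They apply to every algorithm that outputs a stationary policy, whatever its data or running time.

## 2 Related Work

### 2.1 Safe Reinforcement Learning

Constrained MDPs are usually optimized for one initial distribution, where linear programming and Lagrangian duality apply (Altman 1999). Offline guarantees for that objective include those of Chen, Zhang, and Wen (2022) and Hong, Li, and Tewari (2023). Our lower bounds concern all starting states simultaneously and do not conflict with theirs.

Gan and Mandal (2026) require the cost constraint after every reachable history. They show, using state-dependent limits, that stationary policies can be worse than history-dependent ones. They also prove that approximating the best stationary policy is NP-hard. Our obstruction needs no complexity assumption, uses the same limit at all states, and holds against competitors that are themselves stationary.

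### 2.2 Uniform Optimality

The failure of Bellman's principle under constraints is well known (Haviv 1996; Misra, Wisniewski, and Kallesøe 2023). Ding et al. (2023, Appendix B.1) give a two-state model with no uniformly optimal stationary policy. Lee, Sedwards, and Czarnecki (2021) seek uniformly optimal deterministic policies and show that thresholded dynamic programming can oscillate. Chang (2023) recovers uniform optimality inside restricted sets of feasible policies. To our knowledge, the minimax loss has not been determined before.

Several of our tools are borrowed. Comparison with a competitor that has fewer resources follows Sleator and Tarjan (1985). Exponential prices are standard in online allocation (Awerbuch, Azar, and Plotkin 1993). The passage to a finite instance is the compactness argument of de Bruijn and Erdős (1951). Lemma 2(b) is an approximate form of the monotonicity of subgradients (Rockafellar 1970).

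## 3 Preliminary

### 3.1 Background

A constrained MDP (CMDP) has finite state and action sets, a transition kernel, a discount factor $\gamma\in(0,1)$, rewards $r(s,a)\in[0,1-\gamma]$, and costs $c(s,a)\in\mathbb R_{\ge0}^m$. Put $H=1/(1-\gamma)$. We assume that every state has an action of zero cost, as zero torque is in the experiments of Xu, Zhan, and Zhu.

Policies are stationary and may be randomized. Their discounted values are written $V_r^\pi,Q_r^\pi,V_c^\pi,Q_c^\pi$, so that $V_r^\pi\in[0,1]$. For $l\in(0,\infty)^m$, a policy is **$l$-safe** if $V_c^\pi(s)\le l$ coordinatewise at every state. Define

$$
V_b^*(s)=\max_{\sigma\ b\text{-safe}}V_r^\sigma(s),
\qquad
\mathcal L(b,l,\gamma)=\sup_{\text{CMDPs}}\ \min_{\pi\ l\text{-safe}}\ \max_s\ \big[V_b^*(s)-V_r^\pi(s)\big].
$$

The competitor $\sigma$ may depend on the state where the comparison is made. This is the benchmark faced by a method that, like CPQ, does not take the initial distribution as an input. Rescaling costs shows that $\mathcal L$ depends on $b$ and $l$ only through the ratios $b_j/l_j$. For $m=1$ we write $\kappa=l/b$.

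### 3.2 Baseline Approaches

With exact updates, full coverage, and no action flagged as out of distribution, CPQ maximizes $\mathbf 1\{Q_c(s,a)\le l\}\,Q_r(s,a)$. It uses the same indicator in the reward backup.

**Proposition 1.** *Let $m=1$, $1\le\kappa<H$ and $\eta\in(0,1)$. There is a four-state CMDP on which the exact fixed point of CPQ loses at least $\gamma^2(1-\eta)-\gamma\eta$ against a $b$-safe policy.*

*Proof.* Let $G$ and $B$ be cost-free absorbing states with reward values $1$ and $0$. There are no other rewards.

- At $s_2$, one can pay $l$ and move to $G$, or pay nothing and move to $G$ with probability $1-\eta$ and to $B$ otherwise.
- At $s_1$, one can pay $b$ and move to $s_2$, or pay nothing and move to $G$ with probability $\eta$ and to $B$ otherwise.

CPQ pays at $s_2$. Paying at $s_1$ then has cost value $b+\gamma l>l$ and is masked, so CPQ obtains $\gamma\eta$ from $s_1$. Paying only at $s_1$ is $b$-safe and obtains $\gamma^2(1-\eta)$. ∎

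For $b=l$ and small $\eta$, this contradicts the reward bound stated in Theorem 2 of Xu, Zhan, and Zhu at zero Bellman error. Two simpler rules have the following guarantees, which we regard as folklore.

**Proposition 2.** *We have $\mathcal L\le\min\{1,\sum_j b_j/l_j\}$. If $l\ge Hb$, then $\mathcal L=0$.*

*Proof.* Let $\pi$ be optimal for the unconstrained reward $r-\sum_jc_j/l_j$. For every $\sigma$, at every state,

$$
V_r^\pi-\sum_jV_{c_j}^\pi/l_j\ \ge\ V_r^\sigma-\sum_jV_{c_j}^\sigma/l_j .
$$

A zero-cost $\sigma$ gives $\sum_jV^\pi_{c_j}/l_j\le1$, so $\pi$ is $l$-safe. A $b$-safe $\sigma$ gives the loss bound.

For the second claim, allow at each state only the action distributions whose expected one-step cost is at most $b$. This restricted MDP has a policy that is optimal at all states. That policy is $Hb$-safe, and every $b$-safe policy obeys the restriction. ∎

## 4 A Universal Hard CMDP

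A lower bound must defeat every way of randomizing. We build a model in which any two existing states can be offered as the alternatives at a new state. For each policy, we will then find a sequence of offers along which it loses reward regardless of how it mixes them. The construction has three steps.

**Step 1: States.** Fix a baseline $o\in\{0,\tfrac12\}$. There are three cost-free absorbing states $O,G,B$, with reward values $o,1,0$. The **main states** form the smallest set that contains $O$ and every tuple

$$
(s,z,c,t,g),\qquad s,z\text{ main},\quad c\in\mathbb R_{\ge0}^m,\quad t\in[0,1],\quad g\in\{G,B\}.
$$

Such a tuple has two actions, both with reward $(1-\gamma)o$:

- *Idle* costs nothing and moves to $s$.
- *Act* costs $c$, and moves to $g$ with probability $t$ and to $z$ otherwise.

Call this infinite model $U_o$. Only finitely many states are reachable from any state, and no tuple is reachable from itself.

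For a policy $\pi$, define its value point

$$
p(s)=(y(s),v(s))=\big(V_c^\pi(s),\,V_r^\pi(s)-o\big).
$$

Then $p(O)=0$, $p(G)=(0,1-o)$ and $p(B)=(0,-o)$. The value point of the tuple $(s,z,c,t,g)$ lies on the segment joining

$$
\gamma p(s)\qquad\text{and}\qquad q(z,c,t,g)=(c,0)+\gamma\big[(1-t)p(z)+t\,p(g)\big]. \tag{1}
$$

**Step 2: Competitors.** A **chain** is a sequence of main states $z_{-1},z_0,\dots,z_n$ in which, for $i\ge0$, the second entry of $z_i$ is $z_{i-1}$. Its **chain policy** acts at $z_0,\dots,z_n$ and idles at all other tuples.

From $z_{-1}$ this policy has cost $0$ and reward value $o$. From a main state outside the chain it idles until it meets the chain or $O$. It is therefore $b$-safe whenever its cost values at $z_0,\dots,z_n$ are at most $b$.

**Step 3: A finite instance.** Call a model **$\epsilon$-hard** if every $l$-safe policy is beaten by more than $\epsilon$, at some state, by some deterministic $b$-safe policy.

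**Lemma 1.** *If $U_o$ is $\epsilon$-hard, then so is one of its finite sub-CMDPs.*

*Proof.* A policy on $U_o$ assigns a probability of acting to each tuple, so the set of policies is compact in the product topology. The values at a state are continuous functions of finitely many coordinates. Hence the sets

$$
\{\pi:V_{c_j}^\pi(s)>l_j\}\qquad\text{and}\qquad\{\pi:V_r^\pi(s)<V_r^\sigma(s)-\epsilon\},
$$

with $\sigma$ deterministic and $b$-safe, are open. By hypothesis they cover all policies.

Take a finite subcover. Keep the states that it mentions and all states reachable from them. Every policy on this finite model extends to $U_o$ without changing its values on the retained states, so it is unsafe or beaten at a retained state. The restrictions of the competitors remain $b$-safe. ∎

## 5 Analysis

We first show how to keep a policy near the boundary of its own set of value points. We use this twice, for the exact long-horizon loss and for the finite-horizon lower bound. We then prove the upper bound.

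**Notation.** In the lower bounds we scale costs so that every $l_j=1$, and fix an $l$-safe policy $\pi$ on $U_o$. For a direction $w\in\mathbb R^{m+1}$ and a main state $z$, put

$$
h(w)=\sup_{s\text{ main}}\langle w,p(s)\rangle,\qquad d(w,z)=h(w)-\langle w,p(z)\rangle\ge0,\qquad \tau=3/H.
$$

Since $p(O)=0$, we have $h(w)\ge0$. We only use directions with $h(w)\le2$.

**Definition 1 (Extreme state).** A main state $z$ is *$w$-extreme* if $d(w,z)\le\tau$.

**Lemma 2.** *Let $h(w),h(w')\le2$.*

*(a) If $\langle w,q(z,c,t,g)\rangle\ge\gamma h(w)$, then $(s,z,c,t,g)$ is $w$-extreme for some main state $s$.*

*(b) If $z$ is $w$-extreme and $z'$ is $w'$-extreme, then*

$$
d(w',z)\le\langle w'-w,\ p(z')-p(z)\rangle+2\tau .
$$

*Proof.* For (a), we have $\gamma h(w)\ge h(w)-2/H>h(w)-\tau$. So some main state $s$ satisfies $\gamma\langle w,p(s)\rangle\ge h(w)-\tau$. Both endpoints in (1) then have inner product at least $h(w)-\tau$ with $w$, and so does every point between them.

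For (b), extremality of $z'$ gives $d(w',z)\le\langle w',p(z')-p(z)\rangle+\tau$. Extremality of $z$ gives $\langle w,p(z')-p(z)\rangle\le\tau$. Combining the two proves the claim. ∎

Part (a) makes the policy's randomization irrelevant. Part (b) shows that when $w$ turns slowly, the gaps that must be compensated telescope to a small total. We can therefore turn $w$ until extremality forces $\pi$ to have low reward, at little expense to the chain policy.

**Theorem 1.** *Fix $m\ge1$, limits $b,l\in(0,\infty)^m$, and $0<\epsilon<\min\{1,\sum_jb_j/l_j\}$. For all $\gamma$ sufficiently close to $1$, some finite sub-CMDP of $U_0$ is $\epsilon$-hard. Consequently,*

$$
\lim_{\gamma\to1}\mathcal L(b,l,\gamma)=\min\Big\{1,\sum_jb_j/l_j\Big\}.
$$

*Proof.* After scaling, all value points lie in $[0,1]^{m+1}$. Choose $0<\rho_j<b_j$ such that $\rho=\sum_j\rho_j$ lies in $(\epsilon,1]$. Choose positive integers $R$ and $M$, put $K=mR$, and then choose a positive integer $N$, so that

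$$
\frac{\rho R}{R+1}-\frac2M>\epsilon,\qquad \frac{2K+M}{N}\le\frac12\min_j(b_j-\rho_j). \tag{2}
$$

Let $n=KN$. None of these choices depends on $\gamma$ or $\pi$.

*Directions.* Let $j(0),\dots,j(K-1)$ run through $1,\dots,m$ in order, $R$ times. With $u_j$ the $j$-th unit vector, set

$$
w_{kN}=(u_{j(k)},0)\quad(0\le k<K),\qquad w_n=(u_m,-M).
$$

Define the intermediate $w_i$ by linear interpolation, and put $w_{-1}=w_0$. The cost part of each $w_i$ is a probability vector and its last coordinate is nonpositive. Hence $h(w_i)\le1$.

*The chain.* For $0\le k<K$, put

$$
D_k=R+1-\sum_{k<k'<K}\rho_{j(k')},\qquad t_{kN}=\rho_{j(k)}/D_k\in(0,1),
$$

and let all other $t_i$ be zero. Start from any $w_0$-extreme state $z_{-1}$. Given $z_{i-1}$, let $d_i=d(w_i,z_{i-1})$. Let the cost vector $c^i$ equal $d_i$ in every coordinate, with an extra $t_i$ in coordinate $j(k)$ when $i=kN$ and $k<K$.

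Whenever $t_i>0$ we have $\langle w_i,p(G)\rangle=0$. Since $h(w_i)\le1$,

$$
\langle w_i,q(z_{i-1},c^i,t_i,G)\rangle
=d_i+t_i+\gamma(1-t_i)\big(h(w_i)-d_i\big)\ \ge\ \gamma h(w_i).
$$

Lemma 2(a) supplies a $w_i$-extreme state $z_i=(s_i,z_{i-1},c^i,t_i,G)$. This defines the chain up to $z_n$.

*Safety of the chain policy.* On each of the $K$ interpolation segments, $w_i-w_{i-1}$ is constant, so the inner products in Lemma 2(b) telescope. Each of the first $K-1$ segments contributes at most $2/N$, and the last at most $M/N$. By (2), for large $H$,

$$
\sum_{i=0}^nd_i\le\frac{2K+M}{N}+2\tau(n+1)\le\min_j(b_j-\rho_j). \tag{3}
$$

It remains to bound the extra costs $t_i$. For $k\ge1$ we have $1-t_{kN}=D_{k-1}/D_k$. Starting from $z_{kN}$ with $k<K$, the chain policy therefore jumps to $G$ from $z_{k'N}$, for $k'\le k$, with probability $\rho_{j(k')}/D_k$. This number is also the expected undiscounted extra cost paid at $z_{k'N}$.

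Suppose that $k$ lies in the $\nu$-th of the $R$ passes through $1,\dots,m$. At most $\nu$ indices $k'\le k$ have $j(k')=j$, and

$$
D_k\ge R+1-(R-\nu+1)\rho\ge\nu .
$$

So the expected extra cost in coordinate $j$ is at most $\rho_j$. The same holds from the other chain states, which lead to some $z_{kN}$ with no extra cost. Together with (3), this shows that the chain policy is $b$-safe.

*The loss.* From $z_n$, the chain policy reaches $G$ within $n+1$ steps with probability $\rho R/(R+1)$. Its value is thus at least $\gamma^{n+1}\rho R/(R+1)$.

Extremality of $z_n$ gives $y_m(z_n)-Mv(z_n)\ge-\tau$, so $V_r^\pi(z_n)\le(1+\tau)/M\le2/M$ for $H\ge3$. By (2), the difference exceeds $\epsilon$ once $\gamma$ is close enough to $1$, uniformly in $\pi$. Lemma 1 gives a finite instance, and Proposition 2 gives the limit. ∎

At a fixed horizon, each step of the chain incurs an overhead of order $1/H$. We make two changes to control it. We pay for turning the direction with small sacrifices of reward, and we start at a scale where $h$ is nearly flat.

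**Theorem 2.** *Let $m=1$ and $1\le\kappa\le H/200$. Some finite sub-CMDP of $U_{1/2}$ is $\epsilon$-hard for an $\epsilon$ satisfying*

$$
\epsilon\ \ge\ \frac1{1024\,\kappa}\exp\Big(-\frac{4300\,\kappa^2}{H}\Big).
$$

*In particular, $\mathcal L$ is at least the right-hand side.*

*Proof.* Here $l=1$ and $b=1/\kappa$. Put

$$
\theta=\frac{96\kappa}{H}\le\frac12,\qquad J=\lceil64\theta\kappa\rceil,\qquad\epsilon=2^{-J-9}\,b .
$$

Since $J\le1+6144\kappa^2/H$, this $\epsilon$ satisfies the stated bound. Note also that $\tau\le b/32$.

Suppose for contradiction that no deterministic $b$-safe policy beats $\pi$ by more than $\epsilon$ at any state. Comparison with always idling gives $v\ge-\epsilon$ on all main states. We identify a number $\mu$ with the direction $(1,-\mu)$. Then $0\le h(\mu)\le2$ for $0\le\mu\le1/\epsilon$.

*A flat scale.* The $J$ differences $h(\mu/2)-h(\mu)$, for $\mu=2^4,\dots,2^{J+3}$, sum to at most $2$. Choose $\mu_0$ among these values with $h(\mu_0/2)-h(\mu_0)\le2/J$. A $\mu_0$-extreme state has $y-\mu_0v\ge h(\mu_0)-\tau$ and $y-\mu_0v/2\le h(\mu_0/2)$. Subtracting gives

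$$
\mu_0v\le4/J+2\tau. \tag{4}
$$

Let $t_0=b/\mu_0$, so that $64\epsilon\le t_0\le1/16$. Put $\mu_i=\mu_0(1-\theta)^{-i}$, and let $n$ be the first index with $\mu_n\ge32/t_0$. Then $\mu_n\le64/t_0\le1/\epsilon$, so Lemma 2 applies to all these directions.

*The chain.* Let $z_{-1}$ be $\mu_0$-extreme. The inner product of $q(z_{-1},b,t_0,G)$ with $(1,-\mu_0)$ is at least

$$
b+\gamma\big[h(\mu_0)-\tau-2t_0-t_0\mu_0/2\big]\ \ge\ \gamma h(\mu_0),
$$

because $\tau\le b/32$, $2t_0\le b/8$ and $t_0\mu_0/2=b/2$. Lemma 2(a) gives a $\mu_0$-extreme state $z_0=(s_0,z_{-1},b,t_0,G)$.

For $i=1,\dots,n$, put $d_i=d(\mu_i,z_{i-1})$ and

$$
t_i=\frac{d_i}{\mu_i/2-h(\mu_i)+d_i}\in[0,1).
$$

Since $\mu_i\ge16$, we have $t_i\le8d_i/(3\mu_i)$. The inner product of $q(z_{i-1},0,t_i,B)$ with $(1,-\mu_i)$ equals

$$
\gamma\big[(1-t_i)(h(\mu_i)-d_i)+t_i\mu_i/2\big]=\gamma h(\mu_i).
$$

So there is a $\mu_i$-extreme state $z_i=(s_i,z_{i-1},0,t_i,B)$. The chain policy pays $b$ at most once and pays nothing else, so it is $b$-safe.

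*The sacrifice is small.* Write $v_i=v(z_i)$ and $T=\sum_{i=1}^nt_i$. Lemma 2(b) gives

$$
d_i/\mu_i\le\theta(v_{i-1}-v_i)+2\tau/\mu_i .
$$

Sum over $i$, and use (4), $v_n\ge-\epsilon$ and $\sum_{i\ge1}1/\mu_i\le1/(\theta\mu_0)$:

$$
T\le\frac{8}{3\mu_0}\Big(\frac{4\theta}{J}+2\theta\tau+\theta\mu_0\epsilon+\frac{2\tau}{\theta}\Big)
\le\frac{8}{3\mu_0}\Big(\frac b{16}+\frac b{32}+\frac b{32}+\frac b{16}\Big)=\frac{t_0}2 .
$$

*The loss.* We have $n\le1+\ln(32\kappa)/\theta$, and hence

$$
\frac{n+1}{H}\le\frac2H+\frac{\ln(32\kappa)}{96\kappa}<\frac1{20}.
$$

As $T\le1/32$, it follows that $\gamma^{n+1}(1-T)\ge3/4$.

From $z_n$, the chain policy reaches $G$ after $n+1$ steps with probability at least $(1-T)t_0$. It reaches $B$ with probability at most $T$. Its value therefore exceeds the baseline $1/2$ by at least

$$
\tfrac12\gamma^{n+1}(1-T)\,t_0-\tfrac12T\ \ge\ t_0/8 .
$$

Extremality of $z_n$ gives $v_n\le(1+\tau)/\mu_n\le t_0/16$. The chain policy thus beats $\pi$ by at least $t_0/16>\epsilon$, a contradiction. So $U_{1/2}$ is $\epsilon$-hard, and Lemma 1 finishes the proof. ∎

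We now give a rule that matches Theorem 2 up to its constants. For $m=1$, define

$$
\Lambda(y)=\frac{e^{\alpha(y-l/2)_+}-1}{e^{\alpha l/2}-1},\qquad\alpha=\frac{l}{Hb^2}.
$$

Like CPQ's indicator, this penalty ignores small cost values. It then rises continuously and convexly to $\Lambda(l)=1$. We use ordinary, unmasked critics and require, at every state,

$$
\pi(\cdot\mid s)\in\arg\max_{\xi}\Big\{\mathbb E_{a\sim\xi}Q_r^\pi(s,a)-\Lambda\big(\mathbb E_{a\sim\xi}Q_c^\pi(s,a)\big)\Big\}, \tag{5}
$$

where $\xi$ ranges over distributions on actions.

**Theorem 3.** *Let $m=1$ and $b,l>0$. In every finite CMDP with a zero-cost action in each state, a policy satisfying (5) exists. Every such policy is $l$-safe and satisfies, at every state,*

$$
V_b^*(s)-V_r^\pi(s)\ \le\ \frac{\kappa/H}{e^{\kappa^2/(2H)}-1}\ \le\ \frac2\kappa\exp\Big(-\frac{\kappa^2}{4H}\Big).
$$

*Proof.* The objective in (5) is continuous in $(\pi,\xi)$ and concave in $\xi$. Its maximizers define a correspondence on the compact convex set of policies, with closed graph and nonempty convex values. Kakutani's (1941) theorem gives a fixed point.

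For this proof, scale costs so that $b=1$ and $l=\kappa$. Then $\alpha=\kappa/H$, and the first bound to be proved is $\epsilon=\alpha/(e^{\alpha\kappa/2}-1)$. The second follows from $e^u-1\ge ue^{u/2}$ for $u\ge0$.

We have $\Lambda(y)=(\epsilon/\alpha)(e^{\alpha(y-\kappa/2)_+}-1)$. Its convex conjugate, for $\lambda\ge0$, is

$$
\Gamma(\lambda)=\frac{\kappa\lambda}{2}+\frac1\alpha\int_0^\lambda\max\{0,\ln(u/\epsilon)\}\,du .
$$

Put $\omega(\lambda)=\max\{\lambda,\epsilon\}$ and

$$
\phi(x,y)=\max_{\lambda\ge0}\big\{\lambda y-\omega(\lambda)x-\Gamma(\lambda)\big\}.
$$

The maximum is finite because $\Gamma$ grows superlinearly.

Let $\pi$ satisfy (5), and let $\sigma$ be any $1$-safe policy. Write $(y,v)$ for the cost and reward values of $\pi$, and $(x,f)$ for those of $\sigma$. We claim that

$$
E:=\max_s\big[\phi(x(s),y(s))+f(s)-v(s)\big]\le0. \tag{6}
$$

This implies the theorem. Taking $\lambda=0$ in $\phi$ gives $f-v\le\epsilon x\le\epsilon$. Taking $\sigma$ to have zero cost gives $\Lambda(y)=\phi(0,y)\le v-f\le1$, and hence $y\le\kappa$.

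To prove (6), fix a state $s$. The optimality condition for the concave problem (5) gives a subgradient $\lambda_s\ge0$ of $\Lambda$ at $y(s)$ such that $\pi(\cdot\mid s)$ maximizes the expectation of $Q_r^\pi-\lambda_sQ_c^\pi$. Take expectations over one step of $\sigma$ from $s$. Using $c\ge0$, $\omega(\lambda_s)\ge\lambda_s$, and the definition of $E$ at the next state $s'$, we obtain

$$
\begin{aligned}
v(s)-\lambda_sy(s)
&\ge\mathbb E_\sigma\big[r-\lambda_sc+\gamma\big(v(s')-\lambda_sy(s')\big)\big]\\
&\ge\mathbb E_\sigma\big[r-\omega(\lambda_s)c+\gamma\big(f(s')-\omega(\lambda_s)x(s')-\Gamma(\lambda_s)-E\big)\big]\\
&=f(s)-\omega(\lambda_s)x(s)-\gamma\Gamma(\lambda_s)-\gamma E .
\end{aligned}
$$

Let $\psi(\lambda)=\lambda y(s)-\Gamma(\lambda)$. This function is concave and is maximized at $\lambda_s$. The last inequality reads

$$
v(s)-f(s)\ \ge\ \psi(\lambda_s)-\omega(\lambda_s)x(s)+\frac{\Gamma(\lambda_s)}H-\gamma E. \tag{7}
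$$

We next show that, for every $\lambda\ge0$,

$$
\psi(\lambda_s)-\psi(\lambda)+\frac{\Gamma(\lambda_s)}{H}\ \ge\ x(s)\big(\omega(\lambda_s)-\omega(\lambda)\big). \tag{8}
$$

The left side is nonnegative, so we may assume $\omega(\lambda_s)>\omega(\lambda)$. Then $\lambda_s>\omega(\lambda)\ge\epsilon$. Put $\Delta=\lambda_s-\omega(\lambda)$.

Concavity gives $\psi(\lambda)\le\psi(\omega(\lambda))$. Also $\psi'(\lambda_s)=0$, and $-\psi''\ge1/(\alpha\lambda_s)$ on $(\epsilon,\lambda_s]$. Finally, $\Gamma(\lambda_s)/H\ge\alpha\lambda_s/2$. The left side of (8) is therefore at least

$$
\frac{\Delta^2}{2\alpha\lambda_s}+\frac{\alpha\lambda_s}{2}\ \ge\ \Delta\ \ge\ x(s)\Delta ,
$$

which proves (8).

Combining (7) and (8) gives $v(s)-f(s)\ge\phi(x(s),y(s))-\gamma E$ at every state. Thus $E\le\gamma E$, and (6) follows. ∎

**Summary.** Theorem 1 shows that a guarantee of CPQ's form has an error floor that no amount of data removes. With equal limits and a long horizon, the floor approaches the whole reward range. With $m$ constraints this remains true even if every limit is multiplied by $m$.

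For one constraint, Theorems 2 and 3 determine how much extra budget lowers the floor. For example, as $H\to\infty$, a loss of $1/H$ at every state requires and is achieved by a budget ratio $\kappa=\Theta(\sqrt{H\log H})$. The guarantees in Proposition 2 need $\kappa=H$ for this loss, and CPQ can lose almost $\gamma^2$ for every $1\le\kappa<H$.

## 6 Conclusions and Future Work

We determined the loss that a stationary policy must accept in order to be safe and competitive from every state of a finite CMDP with zero-cost actions. The answer is exact in the long-horizon limit. For one constraint and $1\le\kappa\le H/200$, it is tight up to constants in the prefactor and the exponent.

The lower bounds do not apply to a policy that remembers its starting state, or that must perform well from only one known initial distribution. The compactness argument gives no bound on the number of states, and it is open whether polynomially many suffice. Theorem 3 concerns exact fixed points and does not provide an efficient algorithm for finding them. Other open questions are the sharp constant in the exponent and the finite-horizon rate with several constraints.
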